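\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ex{\mathrm{E}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\eps{\varepsilon}
\newcommand\pto{\stackrel{P}{\rightarrow}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\begin{document}
\title{An elementary construction of efficient estimators in the cross sectional accelerated failure time model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaassen, Mokveld and Van Es showed that the regression parameter of the accelerated failure time model can be
estimated efficiently from cross sectional data, if the covariate distribution is known or is only known to
have mean zero. We give a short, self-contained proof of both statements under the same conditions. The
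estimator is an explicit one-step estimator based on a ridge regression. The proof uses no density estimation,
sample splitting, discretization or contiguity.
\end{abstract}

\section{Introduction}
In the Accelerated Failure Time (AFT) model of survival analysis, a $k$-vector of covariates $W$ acts on a
survival time $T$ by changing its scale:
\begin{equation}
 T=e^{-\theta^TW}V.
\end{equation}
Here $V>0$ is independent of $W$, with unknown distribution function $G$, density $g$, survival function
$\bar G=1-G$ and hazard rate $\lambda=g/\bar G$. The vector $W$ has density $h$ with respect to a measure $\nu$,
and $\theta\in\mathbb R^k$ is to be estimated.

A cross sectional study selects individuals who are alive at one moment, and records for each the time $X$
elapsed since onset and the covariates $Z$. Following Van Es, Klaassen and Oudshoorn (2000), the observations
$(X_i,Z_i)$, $i=1,\dots,n$, are i.i.d.\ with density
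\begin{equation}\label{dens}
 f_\theta(x,z)=\frac{\bar G(e^{\theta^Tz}x)\,h(z)}{\ex_gV\;\ex_he^{-\theta^TW}},\qquad x>0,\ z\in\mathbb R^k.
\end{equation}

Klaassen, Mokveld and Van Es (2003), henceforth KME, proved that an efficient estimator of $\theta$ exists if $h$
is known (their Theorem 2.5), and also if $h$ is unknown with mean zero (their Theorem 3.2). Their proof rests
on two results from Section 7.8 of Bickel, Klaassen, Ritov and Wellner (1993). One is the sample splitting
theorem of Klaassen (1987), whose conditions have to be checked along sequences $\theta_n\to\theta$. The other is
the consistency of a kernel estimator of a score function, which KME apply after a random symmetrization. For
the case of a completely unrestricted $h$, which is not treated in KME or here, see Van Es, Klaassen and
Mokveld (2006) and Roy, Fine and Kosorok (2019).

It is well known that taking logarithms turns such models into linear regressions; see e.g.\ Mandel and Ritov
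(2010). One could therefore quote the adaptive regression estimators of Bickel (1982) or Koul and Susarla (1983),
but their proofs again require kernel estimates and contiguity. Schick (1987) and Forrester, Hooper, Peng and
Schick (2003) replace sample splitting by leave-one-out and conditioning arguments. Closest to our approach is
Newey (1988), who obtains adaptive regression estimators from a growing number of moment conditions, built
from powers of a bounded function of the residual. M\"uller, Peng and Schick (2019) use a growing number of
constraints in an empirical likelihood.

We use all powers of a bounded function at once, as a single smooth curve in $\ell^2$, and fit the score by ridge
regression on this curve. There is then no dimension to keep track of, and no small eigenvalue or small
density to bound. One Taylor expansion of the curve, Chebyshev's inequality and the Weierstrass theorem give
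Proposition \ref{key}, which takes the place of both results quoted by KME. Its proof takes place under one
fixed distribution and quotes no theorem on adaptive estimation.

The score estimator itself is of a known type. Estimation of a score through integration by parts goes back to
Beran (1974) and Cox (1985). It is called score matching after Hyv\"arinen (2005), and is applied to convex
M-estimation in regression by Feng, Kao, Xu and Samworth (2024). Ridge versions in Hilbert space are studied
by Sriperumbudur et al.\ (2017) and Zhou, Shi and Zhu (2020), and Carrasco and Florens (2000) regularize infinitely
many moment conditions in the same way. Our contribution is the short proof that this device gives
efficiency with only finite Fisher information and second moments of the covariates.

Section \ref{known} contains the construction and treats known $h$. Section \ref{unknown} applies the same
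construction to unknown $h$ with mean zero, and corrects a sign in KME's formula for the efficient score. The
two preliminary estimators are analysed in Section \ref{rest}.

\section{Known covariate distribution}\label{known}
\subsection{The model and its efficient score}
We keep the conditions of KME and their numbering:
\begin{itemize}
 \item[(C1)] $\ex_gV<\infty$;
 \item[(C2)] $\int v^2g^2(v)/\bar G(v)\dd v<\infty$;
 \item[(C3)] $W$ has a finite, nonsingular covariance matrix;
 \item[(C4)] $c:=\ex_he^{-\theta^TW}<\infty$;
 \item[(C5)] $\ex_h|W|^2e^{-\theta^TW}<\infty$.
\end{itemize}
We take $g=\lambda=0$ where $\bar G=0$. The model $\mathcal P$ consists of the distributions \eqref{dens} with $h$ fixed
and with $\theta$ and $G$ ranging over sets $\Theta_h$ and $\mathcal G$ on which these conditions hold. As in KME,
(2.17)--(2.20), the scale families $G(e^\eta\,\cdot)$ are understood to be submodels. This serves only to identify
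the information bound. Neither our estimator nor its expansion depends on the choice of $\mathcal G$ or $\Theta_h$.

Put $\eps=\log X+\theta^TZ$. A change of variables in \eqref{dens} shows that $\eps$ and $Z$ are independent, with densities
\begin{equation}\label{pq}
 p(u)=e^u\bar G(e^u)/\ex_gV,\qquad q(z)=e^{-\theta^Tz}h(z)/c.
\end{equation}
The covariance matrix $\Sigma$ of $Z$ is finite by (C5). Since $q$ and $h$ have the same null sets, (C3) shows that $Z$
is not confined to a hyperplane, so $\Sigma$ is nonsingular.

The density $p$ is locally absolutely continuous, with $p'=-\varphi p$ for
\[
 \varphi(u)=e^u\lambda(e^u)-1,
\]
and (C2) says that $J:=\ex\varphi^2(\eps)$ is finite. If $a$ is bounded with a bounded continuous derivative, then
$ap$ and $(ap)'$ are integrable. Hence $\int(ap)'=0$, that is,
\begin{equation}\label{parts}
 \ex\,a'(\eps)=\ex\,a(\eps)\varphi(\eps).
\end{equation}
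In particular $\ex\varphi(\eps)=0$.

Thus, for fixed $G$, the covariates follow an exponential family, and given the covariates $\log X$ follows a
linear regression with finite Fisher information. Adding the scores of these two classical models gives the
score for $\theta$,
\begin{equation}\label{score}
 \dot l=-(Z-\ex Z)-Z\varphi(\eps).
\end{equation}

\begin{definition}\label{def}
The efficient score $l^*$ is $\dot l$ minus its componentwise projection on the nuisance tangent space, and
$I=\ex\,l^*l^{*T}$ is the efficient information. An estimator $\hat\theta$ is efficient if, under every distribution
in the model,
\begin{equation}\label{eff}
 \hat\theta-\theta=\frac1n\sum_{i=1}^nI^{-1}l^*(X_i,Z_i)+o_P(n^{-1/2}).
\end{equation}
\end{definition}

These are Definitions 2.1 and 2.2 of KME. At interior points of $\Theta_h$, \eqref{eff} is the usual characterization
of regular estimators that attain the convolution bound $N(0,I^{-1})$; see Van der Vaart (1998, Sections 25.3 and
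25.4). We shall prove \eqref{eff}, with $\dot l$ given by \eqref{score}, at all points of $\Theta_h$.

In $\mathcal P$ the nuisance tangent space is the closed linear span $\dot{\mathcal P}_2$ of the scores of paths in $G$. The next
lemma is due to KME, and we condense their argument.

\begin{lemma}\label{bound1}
In model $\mathcal P$ we have $l^*=-(Z-\ex Z)(1+\varphi(\eps))$ and $I=(1+J)\Sigma$.
\end{lemma}
\begin{proof}
A path in $G$ changes $p$ but not $q$, so its score is a function of $\eps$. The proposed $l^*$ satisfies
$\ex(l^*|\eps)=0$ and is therefore orthogonal to $\dot{\mathcal P}_2$. The path $G(e^\eta\,\cdot)$ turns $p$ into $p(\cdot+\eta)$ and has
score $-\varphi(\eps)$. Hence the components of $\dot l-l^*=-\varphi(\eps)\ex Z$ lie in $\dot{\mathcal P}_2$. The value of $I$ follows
by independence.
\end{proof}

\subsection{Construction of an efficient estimator}\label{constr}
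\begin{theorem}\label{main1}
Under {\rm(C1)--(C5)}, $\theta$ has an efficient estimator in model $\mathcal P$.
\end{theorem}

The estimator is obtained by one correction step from the following estimator, which uses the covariates only.
Its proof is in Section \ref{rest}. We write $\bar Z$ for the mean of $Z_1,\dots,Z_n$.

\begin{lemma}\label{pre1}
In model $\mathcal P$ there is an estimator $\tilde\theta$ with
\[
 \tilde\theta-\theta=-\Sigma^{-1}(\bar Z-\ex Z)+o_P(n^{-1/2}).
\]
\end{lemma}

Elements of $\ell^2$ are written as columns, and $|\cdot|$ is the root of the sum of the squared entries of a
vector or matrix, finite or infinite. Define $\Phi:\mathbb R\to\ell^2$ by
\begin{equation}
 \Phi(u)=\big(v(u)^j/j!\big)_{j\ge0},\qquad v(u)=1/(1+e^u).
\end{equation}
Only two properties of $\Phi$ matter.
\begin{itemize}
 \item[(i)] $\Phi$ is smooth, and $\Phi$, $\Phi'$, $\Phi''$ are bounded. Indeed, $(v^j)'=j(v^{j+1}-v^j)$, so each derivative
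 of $v^j$ is bounded by a polynomial in $j$.
 \item[(ii)] The functions $\gamma^T\Phi$, $\gamma\in\ell^2$, are dense in $L_2(p)$. Indeed, they include all polynomials in
 the strictly monotone function $v$, and by the Weierstrass theorem polynomials are dense in $L_2$ of any
 distribution on $[0,1]$.
\end{itemize}
Given a preliminary estimator $\tilde\theta$, form the residuals $\tilde\eps_i=\log X_i+\tilde\theta^TZ_i$ and put
\[
 \hat b=\frac1n\sum_i\Phi'(\tilde\eps_i),\qquad
 \hat C=\frac1n\sum_i\Phi(\tilde\eps_i)\Phi(\tilde\eps_i)^T,\qquad
 \alpha=\Big(\frac{1+\max_i|Z_i|}{\sqrt n}\Big)^{1/3}.
\]
We estimate $\varphi$ and $J$ by
\begin{equation}\label{ridge}
 \hat\varphi=\hat\beta^T\Phi,\qquad \hat J=\hat\beta^T\hat b,\qquad\text{where }\hat\beta=(\hat C+\alpha)^{-1}\hat b.
\end{equation}
As $\hat C$ is positive semidefinite, the inverse exists and has operator norm at most $1/\alpha$. Finally, let
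$D_i=Z_i-\bar Z$ and $\hat\Sigma=n^{-1}\sum_iD_iZ_i^T$, so that $\sum_iD_i=0$ and $\hat\Sigma\pto\Sigma$.

\begin{proposition}\label{key}
If $d:=\tilde\theta-\theta=O_P(n^{-1/2})$, then $\hat J\pto J$ and
\begin{equation}\label{lin}
 \frac1{\sqrt n}\sum_iD_i\hat\varphi(\tilde\eps_i)
 =\frac1{\sqrt n}\sum_i(Z_i-\ex Z)\varphi(\eps_i)+\sqrt n\,J\Sigma d+o_P(1).
\end{equation}
\end{proposition}
\begin{proof}
Since $\ex|Z|^2<\infty$, we have $nP(|Z|>\eta\sqrt n)\to0$ for every $\eta>0$. Together with the definition of
$\alpha$ this gives
\begin{equation}\label{alpha}
 \alpha\pto0,\qquad n^{-1/2}\le\alpha^3,\qquad n^{-1/2}\max_i|D_i|\le2\alpha^3.
\end{equation}
Below, $O_P(\alpha^r)$ means $\alpha^rO_P(1)$, and $\|a\|^2=\int|a|^2p$. Let the real weights $w_i$ and the Hilbert space
valued function $a$ depend on the data through $Z_1,\dots,Z_n$ only. Given these covariates the $\eps_i$ are
i.i.d.\ with density $p$, so the conditional Chebyshev inequality yields
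\begin{equation}\label{cheb}
 \Big|\sum_iw_i\Big(a(\eps_i)-\int ap\Big)\Big|=\Big(\sum_iw_i^2\Big)^{1/2}\|a\|\;O_P(1).
\end{equation}

\emph{Step 1: approximation of $\varphi$.} Let
\[
 b=\ex\Phi'(\eps),\qquad C=\ex\Phi(\eps)\Phi(\eps)^T,\qquad \beta=(C+\alpha)^{-1}b,\qquad \psi=\beta^T\Phi.
\]
Then $|\beta|\le|b|/\alpha$, and $\psi$ depends on the data through the covariates only. By \eqref{parts},
$b=\ex\Phi(\eps)\varphi(\eps)$. So for all $\gamma\in\ell^2$,
\[
 \|\gamma^T\Phi-\varphi\|^2+\alpha|\gamma|^2=\gamma^T(C+\alpha)\gamma-2\gamma^Tb+J.
\]
The right side is minimal at $\gamma=\beta$. Hence $\|\psi-\varphi\|^2\le\|\gamma^T\Phi-\varphi\|^2+\alpha|\gamma|^2$ for each fixed
$\gamma$, and (ii) and $\alpha\pto0$ give
\begin{equation}\label{approx}
 \|\psi-\varphi\|\pto0,\qquad \beta^Tb=\int\psi\varphi\,p\pto J.
\end{equation}

\emph{Step 2: estimation of $\beta$.} By (i), $\Phi'$ and $\Phi\Phi^T$ are bounded and Lipschitz. Replacing
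$\tilde\eps_i=\eps_i+d^TZ_i$ by $\eps_i$ thus changes $\hat b$ and $\hat C$ by $O_P(n^{-1/2})$. Then \eqref{cheb} with $w_i=1/n$
shows that $|\hat b-b|+|\hat C-C|=O_P(n^{-1/2})=O_P(\alpha^3)$. Consequently
\begin{equation}\label{beta}
 \hat\beta-\beta=(\hat C+\alpha)^{-1}\big\{\hat b-b-(\hat C-C)\beta\big\}=O_P(\alpha),
\end{equation}
and $\hat J=\beta^Tb+\beta^T(\hat b-b)+(\hat\beta-\beta)^T\hat b\pto J$.

\emph{Step 3: Taylor expansion.} The left side of \eqref{lin} is $S\hat\beta$, where
$S=n^{-1/2}\sum_iD_i\Phi(\tilde\eps_i)^T$. Expanding $\Phi$ around $\eps_i$ gives
\begin{equation}\label{taylor}
 S=\frac1{\sqrt n}\sum_iD_i\Phi(\eps_i)^T+\sqrt n\,\hat\Sigma d\,b^T+R_1+R_2,
\end{equation}
where
\begin{align*}
 R_1&=\sum_{l=1}^k\sqrt n\,d_l\cdot\frac1n\sum_iD_iZ_{il}\big(\Phi'(\eps_i)-b\big)^T,\\
 |R_2|&\le\sup|\Phi''|\;\frac{|d|^2}{\sqrt n}\sum_i|D_i||Z_i|^2.
\end{align*}
By \eqref{alpha} and $n^{-1}\sum_i|Z_i|^2=O_P(1)$ we have $R_2=O_P(\alpha^3)$. For the same reasons the weights
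$w_i=D_{ij}Z_{il}/n$ satisfy $\sum_iw_i^2=O_P(\alpha^6)$, so $R_1=O_P(\alpha^3)$ by \eqref{cheb}.

Because $\sum_iD_i=0$, \eqref{cheb} with $w_i=D_{ij}/\sqrt n$ reads
\begin{equation}\label{centred}
 \Big|\frac1{\sqrt n}\sum_iD_i\,a(\eps_i)^T\Big|=\|a\|\,O_P(1).
\end{equation}
Taking $a=\Phi$ shows that $S=O_P(1)$, so $S\hat\beta=S\beta+o_P(1)$ by \eqref{beta}. Multiplying \eqref{taylor} by $\beta$ and
using $|\beta|\le|b|/\alpha$, we obtain
\[
 S\hat\beta=\frac1{\sqrt n}\sum_iD_i\psi(\eps_i)+\sqrt n\,(\beta^Tb)\hat\Sigma d+o_P(1).
\]
By \eqref{approx}, and by \eqref{centred} with $a=\psi-\varphi$, we may replace $(\beta^Tb)\hat\Sigma$ by $J\Sigma$ and $\psi$ by
$\varphi$. This proves \eqref{lin}, since $(\bar Z-\ex Z)\,n^{-1/2}\sum_i\varphi(\eps_i)=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
We use a notation that also serves in Section \ref{unknown}. Suppose that $s(Z)$ has mean zero and nonsingular
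covariance matrix $K$, and that we have estimators $\tilde\theta$ and $\hat K$ with
\begin{equation}\label{prelim}
 \tilde\theta-\theta=\frac1n\sum_iK^{-1}s(Z_i)+o_P(n^{-1/2}),\qquad \hat K\pto K.
\end{equation}
Reading the inverse of a singular matrix as zero, define
\begin{equation}\label{onestep}
 \hat\theta=\tilde\theta-(\hat K+\hat J\hat\Sigma)^{-1}\,\frac1n\sum_iD_i\hat\varphi(\tilde\eps_i).
\end{equation}
Proposition \ref{key} and \eqref{prelim} give
\begin{align}
 (K+J\Sigma)(\hat\theta-\theta)&=K(\tilde\theta-\theta)-\frac1n\sum_i(Z_i-\ex Z)\varphi(\eps_i)+o_P(n^{-1/2})\nonumber\\
 &=\frac1n\sum_i\big\{s(Z_i)-(Z_i-\ex Z)\varphi(\eps_i)\big\}+o_P(n^{-1/2}).\label{final}
\end{align}
By Lemma \ref{pre1}, \eqref{prelim} holds in $\mathcal P$ with $s(Z)=-(Z-\ex Z)$, $K=\Sigma$ and $\hat K=\hat\Sigma$. By Lemma
\ref{bound1}, \eqref{final} is then \eqref{eff}.
\end{proof}

\section{Unknown covariate distribution with mean zero}\label{unknown}
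\subsection{The model and its efficient score}
In the model $\mathcal Q$ the density $h$ varies as well, subject to (C3)--(C5) and
\begin{itemize}
 \item[(H1)] $\ex_hW=0$;
 \item[(H2)] $\ex_h|W|^2e^{\theta^TW}<\infty$.
\end{itemize}
Write
\[
 m(Z)=Ze^{\theta^TZ},\qquad M_j=\ex\,ZZ^Te^{j\theta^TZ},\quad j=1,2.
\]
By \eqref{pq}, condition (H1) says that $\ex\,m(Z)=0$. The matrices $M_1$ and $M_2$ are finite by (C3) and (H2),
respectively. They are positive definite because $Z$ is not confined to a hyperplane.

As in KME, (3.6) and (3.9), the nuisance tangent space in Definition \ref{def} is now $\dot{\mathcal P}_2+\dot{\mathcal Q}_3$, where
\[
 \dot{\mathcal Q}_3=\{r(Z):\ \ex\,r^2(Z)<\infty,\ \ex\,r(Z)=0,\ \ex\,r(Z)m(Z)=0\}
\]
is the usual tangent space of a moment restriction. It yields a valid lower bound. Indeed, each bounded
$r\in\dot{\mathcal Q}_3$ is the score of the path $h_\eta\propto(1+\eta r)h$, which preserves all conditions. Such $r$ are dense in
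$\dot{\mathcal Q}_3$, since this space is closed and of finite codimension in $L_2(q)$.

\begin{lemma}\label{bound2}
Let $s(Z)=-M_1M_2^{-1}m(Z)$, with covariance matrix $K=M_1M_2^{-1}M_1$. In model $\mathcal Q$,
\[
 l^*=s(Z)-(Z-\ex Z)\varphi(\eps),\qquad I=K+J\Sigma.
\]
\end{lemma}
\begin{proof}
The proposed $l^*$ satisfies $\ex(l^*|\eps)=0$ and $\ex(l^*|Z)=s(Z)$, so it is orthogonal to $\dot{\mathcal P}_2$ and to
$\dot{\mathcal Q}_3$. Further,
\[
 \dot l-l^*=-\varphi(\eps)\ex Z-r(Z),\qquad r(Z)=Z-\ex Z+s(Z).
\]
The first term has components in $\dot{\mathcal P}_2$, as in Lemma \ref{bound1}. The second has components in $\dot{\mathcal Q}_3$,
because $\ex\,r(Z)=0$ and $\ex\,r(Z)m(Z)^T=M_1-M_1M_2^{-1}M_2=0$. The two terms of $l^*$ are uncorrelated, which
gives $I$.
\end{proof}

These formulas differ from (3.10) and (3.11) of KME. Their (4.9) has $\ex(\dot l|Z)=Z-\ex Z$, whereas \eqref{score},
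which is their (2.6), gives the opposite sign. The information printed there equals $K+(J+4)\Sigma$, which
would exceed the information $(1+J)\Sigma$ available when $h$ is known. The statement of their existence theorem
is not affected, since efficiency is defined through the projection.

\subsection{Construction of an efficient estimator}
\begin{theorem}\label{main2}
Under {\rm(C1)--(C5)}, {\rm(H1)} and {\rm(H2)}, $\theta$ has an efficient estimator in model $\mathcal Q$.
\end{theorem}

Only the preliminary estimator has to be changed. We take the M-estimator of KME, for which the following is
proved in Section \ref{rest}.

\begin{lemma}\label{pre2}
In model $\mathcal Q$ there are estimators $\tilde\theta$, $\hat M_1$ and $\hat M_2$ with $\hat M_j\pto M_j$ and
\[
 \tilde\theta-\theta=-\frac1n\sum_iM_1^{-1}m(Z_i)+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main2}]
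For $s$ and $K$ as in Lemma \ref{bound2} we have $K^{-1}s=-M_1^{-1}m$. So \eqref{prelim} holds with
$\hat K=\hat M_1\hat M_2^{-1}\hat M_1$. The estimator \eqref{onestep} therefore satisfies \eqref{final}, which is \eqref{eff} by Lemma
\ref{bound2}.
\end{proof}

\section{Remaining proofs}\label{rest}
In both lemmas $\tilde\theta$ is the minimizer of a smooth convex random function $L_n$ on $\mathbb R^k$, with $\tilde\theta=0$ if
there is no unique minimizer. We use a standard convexity argument; cf.\ Hjort and Pollard (1993).

\begin{lemma}\label{convex}
Let $\nabla L_n(\theta)=O_P(n^{-1/2})$ and let $A$ be positive definite. Suppose that for every $\rho>0$ we have
$\nabla^2L_n(t)\pto A$ uniformly on $B_n=\{t:|t-\theta|\le\rho/\sqrt n\}$. Then
\[
 \tilde\theta-\theta=-A^{-1}\nabla L_n(\theta)+o_P(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
Uniformly on the sphere $|u|=\rho$,
\[
 n\{L_n(\theta+u/\sqrt n)-L_n(\theta)\}=\sqrt n\,u^T\nabla L_n(\theta)+\tfrac12u^TAu+o_P(1).
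\]
Given $\eta>0$, take $\rho$ large. For all large $n$, with probability at least $1-\eta$, this expression is positive
on the whole sphere and $L_n$ is strictly convex on $B_n$. By convexity $L_n$ then has a unique minimizer, and it
lies in $B_n$. Thus $\tilde\theta-\theta=O_P(n^{-1/2})$, and with probability tending to one
\[
 0=\nabla L_n(\tilde\theta)=\nabla L_n(\theta)+(A+o_P(1))(\tilde\theta-\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{pre1}]
Take
\[
 L_n(t)=\int_{|w|\le\sqrt n}e^{t^T(\bar Z-w)}h(w)\dd\nu(w).
\]
Without the truncation, $\tilde\theta$ would be the maximum likelihood estimator based on the covariates, which KME
use. The truncation lets us include boundary points of $\Theta_h$. Since $\ex|Z|^2<\infty$, we have
$\ex(1+|Z|)1_{\{|Z|>\sqrt n\}}=o(n^{-1/2})$, so
\begin{align*}
 \nabla L_n(\theta)&=c\,e^{\theta^T\bar Z}\int_{|w|\le\sqrt n}(\bar Z-w)q(w)\dd\nu(w)\\
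 &=c\,e^{\theta^T\ex Z}(\bar Z-\ex Z)+o_P(n^{-1/2}).
\end{align*}
With $\kappa_{n,t}(w)=e^{-(t-\theta)^Tw}1_{\{|w|\le\sqrt n\}}$,
\[
 \nabla^2L_n(t)=c\,e^{t^T\bar Z}\int(\bar Z-w)(\bar Z-w)^T\kappa_{n,t}(w)q(w)\dd\nu(w).
\]
Now $\sup_{t\in B_n}|\kappa_{n,t}(w)-1|$ is at most $e^\rho$ and tends to zero for each $w$. By dominated convergence its
integral against $(1+|w|^2)q(w)$ tends to zero. Hence Lemma \ref{convex} applies with $A=c\,e^{\theta^T\ex Z}\Sigma$, and
gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pre2}]
Take $L_n(t)=n^{-1}\sum_ie^{t^TZ_i}$. Then $\nabla L_n(\theta)=n^{-1}\sum_im(Z_i)=O_P(n^{-1/2})$, because $m(Z)$ has mean zero
and finite variance. By \eqref{alpha}, $\max_i|(t-\theta)^TZ_i|\le\rho\alpha^3\pto0$ for $t\in B_n$. The law of large numbers thus gives
\[
 M_{j,n}(t):=\frac1n\sum_iZ_iZ_i^Te^{jt^TZ_i}\pto M_j,\qquad j=1,2,
\]
uniformly on $B_n$. Since $\nabla^2L_n=M_{1,n}$, Lemma \ref{convex} applies with $A=M_1$. As $\rho$ is arbitrary and
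$\tilde\theta-\theta=O_P(n^{-1/2})$, the estimators $\hat M_j=M_{j,n}(\tilde\theta)$ are consistent.
\end{proof}

\end{document}
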